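\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}

\begin{document}

\title{Approximating the Sparse Principal Component of a Matrix of Growing Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well the sparse principal component of an $N\times N$ positive semidefinite matrix can be approximated when its rank $D$ is not constant.
We draw an auxiliary unit vector from a distribution adapted to the matrix and obtain a randomized algorithm that, for every sparsity and every $\alpha\ge2$, attains a $1/\alpha$ fraction of the optimal variance in time $\exp(\bigO(D/\alpha^2))\,\poly(N)$.
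The standard guarantee for uniformly drawn vectors has exponent $D/\alpha$.
The algorithm also allows a separate sparsity budget for each group of variables.
For that version we prove, under the randomized Exponential Time Hypothesis, that the exponent is optimal up to a factor $\bigO(\log^2\alpha)$, both for constant $\alpha$ and for $\alpha=D^a$ with $0<a<1/2$.
For a single budget, we prove the corresponding lower bound only against low-degree polynomial tests.
\end{abstract}

\section{Introduction}
Sparse principal component analysis (sparse PCA) looks for a direction of large variance that involves at most $K$ of $N$ variables.
The restriction makes the direction easier to interpret, and it makes the problem NP-hard \cite{magdon}.
Semidefinite relaxations \cite{sdp} and power iterations \cite{gpower} are common remedies.
For worst-case inputs, polynomial-time approximation ratios $\sqrt K$ and $N^{1/3}$ were obtained in \cite{cpr}, where every constant ratio was also ruled out under the Small Set Expansion Hypothesis.

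Asteris, Papailiopoulos, and Karystinos \cite{apk11}, \cite{apk14} showed that the rank $D$ of the matrix controls the difficulty of the problem.
They let an auxiliary unit vector range over the sphere of $\R^D$, solve a rank-$1$ problem at finitely many of its positions, and find the optimum in time $\bigO(N^{D+1})$.
The method was applied to low-rank approximations in \cite{pdk}.
Several components were treated at fixed rank in \cite{delpia}, \cite{dpz}.
Nets on the sphere and related tools give approximation schemes whose cost is exponential in $D$ \cite{apd}, \cite{psz}.

The rank of a sample covariance matrix is usually about the number of samples, and then a cost exponential in $D$ is out of reach.
One would like to know what a smaller number of auxiliary vectors can achieve.
With $\exp(\bigO(D/\alpha))$ uniformly random vectors, the ratio is $\alpha$.
For a general convex body given by an oracle, polynomial time allows essentially nothing better than such sampling \cite{brieden}.
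However, here we have the data, and data vectors can be better test directions than random ones, as they are in the polynomial-time algorithms of \cite{cpr} and, for $2\to q$ norms, \cite{ht}.
Subexponential-time algorithms are known for random spiked models \cite{dkwb}, \cite{hsv}, but their analysis relies on the model.

{\bf Our Contribution:}
We prove that ratio $\alpha\ge2$ can be attained, for every positive semidefinite matrix of rank $D$ and every sparsity, in randomized time
\begin{equation}
\exp\big(\bigO(D/\alpha^2)\big)\,\poly(N).\label{law}
\end{equation}
In particular, polynomial time gives ratio $\bigO(1+\sqrt{D/\log N})$.
Our auxiliary vectors are short sums of differences of data vectors, drawn from majorizing measures.
The algorithm also works when the variables are split into groups and each group has its own budget.

For group budgets we prove that (\ref{law}) is nearly the right answer.
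Under the randomized Exponential Time Hypothesis (ETH), the exponent cannot be lowered to $o(D/(\alpha\log\alpha)^2)$, for constant $\alpha$ or for $\alpha=D^a$ with $0<a<1/2$.
Under that hypothesis, ratio $D^a$ thus costs $\exp(D^{1-2a+o(1)})\,\poly(N)$, and no polynomial-time algorithm has ratio $D^{1/2-\eta}$ for a fixed $\eta>0$.
We do not prove a worst-case lower bound for a single budget.
There we show that the same exponent, up to logarithmic factors, is a barrier for low-degree polynomial tests.

\section{Problem Statement}
Let $\vc A=\vc V\vc V^T$, where $\vc V\in\R^{N\times D}$ has rows $\vc v_1^T,\dots,\vc v_N^T$ and $D\le N$.
The indices are partitioned into groups $G_1,\dots,G_m$ with integer budgets $1\le K_j\le|G_j|$.
An index-set $I$ is {\it feasible} if $|I\cap G_j|\le K_j$ for all $j$.
We seek
\begin{equation}
\OPT=\max\big\{\|\vc V^T\vc x\|^2:\|\vc x\|=1,\ \mathrm{supp}(\vc x)\text{ feasible}\big\}.\label{problem}
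\end{equation}
Ordinary sparse PCA is the case $m=1$.
Unit budgets arise, for example, when a component may use one stock from each sector \cite{path}.
An algorithm has {\it ratio} $\alpha$ if, with probability at least $2/3$, it returns a feasible unit vector of value at least $\OPT/\alpha$.
Such a vector also has ratio $\alpha$ for $\sigma\vc I_N+\vc A$ whenever $\sigma\ge0$.
For our algorithm we count arithmetic operations and random samples.

For $\vc c\in\R^D$, define
\begin{equation}
f(\vc c)=\max_{I\text{ feasible}}\ \sum_{i\in I}(\vc v_i^T\vc c)^2 .
\end{equation}
This is the rank-$1$ problem of \cite{apk11}.
It is solved by keeping the $K_j$ entries of $\vc V\vc c$ of largest magnitude in each group.
If $\|\vc c\|=1$ and $\vc x$ is the normalized truncation, then $\|\vc V^T\vc x\|^2\ge(\vc c^T\vc V^T\vc x)^2=f(\vc c)$.
Conversely, let $\vc x_*$ be optimal and let $\vc c_*$ be the unit vector along $\vc V^T\vc x_*$.
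By the Cauchy--Schwarz inequality,
\begin{equation}
f(\vc c)\ge(\vc c^T\vc V^T\vc x_*)^2=\OPT\cdot(\vc c^T\vc c_*)^2.\label{cos}
\end{equation}
So $\OPT$ is the maximum of $f$ on the sphere, and it suffices to find a unit vector at which $f$ is large.

\section{Two Simple Choices of the Auxiliary Vector}
We first explain where the exponent $D/\alpha^2$ comes from.

\subsection{Uniform directions: A motivating example}\label{uniform}
For $\alpha\ge2$, a uniform unit vector satisfies $(\vc c^T\vc c_*)^2\ge1/\alpha$ with probability at least $\exp(-\bigO(1+D/\alpha))$, by the standard estimate for spherical caps (see, e.g., \cite{brieden}).
By (\ref{cos}), this gives ratio $\alpha$ in time $\exp(\bigO(D/\alpha))\,\poly(N)$.

\subsection{Rows as directions}
Let $I$ be an optimal index-set and $R=\sum_{i\in I}\|\vc v_i\|^2$.
A uniform unit vector has $\E f(\vc c)\ge R/D$, so it is good when $R$ is large.
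Next, $\sum_{i,j\in I}(\vc v_i^T\vc v_j)^2\ge\OPT^2$, since the Frobenius norm dominates the spectral norm.
Hence some row has $f(\vc v_j/\|\vc v_j\|)\ge\OPT^2/R$, which is good when $R$ is small.
This is a variant of the column truncation of \cite{cpr}.
The larger of the two bounds is at least $\OPT/\sqrt D$.

Maurey's empirical method \cite{pisier} suggests that a sum of $t$ rows should improve the second bound by a factor $t$, which would give ratio $\sqrt{D/t}$.
But there are about $N^t$ such sums, and we want to examine only $\exp(\bigO(t))$.
The saving comes from the following observation.
A row is hard to guess only if its group contains many well-separated rows, and then a uniform direction already does better than $R/D$.
The majorizing measure theorem makes this balance precise.

\section{The Rank-$D$ Approximate Solution}
This section is a constructive proof of our first result.

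\begin{proposition}\label{upper}
For every $\alpha\ge2$, problem (\ref{problem}), with any groups and budgets, has a randomized algorithm with ratio $\alpha$ and complexity $\exp(\bigO(D/\alpha^2))\,\poly(N)$.
All implied constants are absolute.\hfill$\Box$
\end{proposition}

\subsection{Reduction to unit budgets}\label{split}
As in color coding \cite{ayz}, send each index of $G_j$ independently to one of $K_j$ uniformly chosen subgroups, and give every subgroup budget $1$.
Index-sets that are feasible for the new instance are feasible for the old one.

Let $I$ be an optimal index-set, so that $\sum_{i\in I}(\vc v_i^T\vc c_*)^2=\OPT$.
Each $i\in I\cap G_j$ is the only member of $I$ in its subgroup with probability at least $(1-1/K_j)^{K_j-1}\ge1/e$.
The part of the sum that belongs to such indices lies in $[0,\OPT]$ and has mean at least $\OPT/e$.
It is therefore at least $\OPT/6$ with probability at least $(1/e-1/6)/(5/6)>1/5$.

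From now on, $G_j$, $f$, $\vc x_*$, and $\vc c_*$ refer to the new instance, and $\lambda$ is its optimal value.
We discard groups that have no nonzero row.

\subsection{The distribution of the auxiliary vector}
Let $T\subset\R^D$ be finite and symmetric about the origin, with largest norm $r>0$.
Put $w(T)=\E\max_{\vc u\in T}\vc u^T\vc g$, where $\vc g$ is standard Gaussian.
Let $B(\vc v,\epsilon)$ be the set of points of $T$ at distance at most $\epsilon$ from $\vc v$.
Talagrand's theorem \cite{talagrand} states that some probability measure $\mu$ on $T$ satisfies
\begin{equation*}
\max_{\vc v\in T}\int_0^\infty\sqrt{-\ln\mu(B(\vc v,\epsilon))}\,d\epsilon\le C\,w(T),
\end{equation*}
where $C$ is an absolute constant.
We use the functional
\begin{equation}
\gamma(\mu)=\max_{\vc v\in T}\int_0^{2r}\sqrt{1-\ln\mu(B(\vc v,\epsilon))}\,d\epsilon .
\end{equation}
That such measures can be computed by convex programming is known \cite{bdos}.
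We include the short argument.

\begin{lemma}\label{mm}
A symmetric probability measure $\mu$ on $T$, with full support and $\gamma(\mu)\le C_0\,w(T)$, can be computed in polynomial time.
The constant $C_0$ is absolute.
\end{lemma}
\begin{IEEEproof}
We have $\sqrt{1+s}\le1+\sqrt s$ and $w(T)\ge r\sqrt{2/\pi}$, so Talagrand's theorem gives $\min\gamma=\bigO(w(T))$.
The function $\sqrt{1-\ln p}$ is convex on $(0,1]$, so $\gamma$ is convex.
Averaging $\mu$ with the uniform measure multiplies $\gamma$ by at most $\sqrt2$.
We may thus require all masses to be at least $1/(2|T|)$.
On this domain, $\gamma$ is a maximum of explicit finite sums whose partial derivatives have magnitude at most $2r|T|$.
The projected subgradient method comes within $r$ of the minimum in $\poly(|T|)$ steps.
Finally, averaging $\mu$ with its reflection does not increase $\gamma$.
\end{IEEEproof}

Apply Lemma \ref{mm} to $T_j=\{\pm\vc v_i:i\in G_j\}$.
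Call the resulting measure $\mu_j$ and set
\begin{equation*}
\gamma_j=\gamma(\mu_j),\qquad W^2=\sum_j\gamma_j^2,\qquad\pi_j=\gamma_j^2/W^2 .
\end{equation*}
Define a distribution $\sP$ as follows.
With probability $1/2$ the outcome is ``empty.''
Otherwise it is a tuple $(j,\vc u,\vc u',\ell)$.
Here $j$ has law $\pi$ and, given $j$, the other entries are independent: $\vc u$ and $\vc u'$ have law $\mu_j$, and the integer $\ell\ge0$ has probability $2^{-\ell-1}$.
The outcome determines the vector
\begin{equation}
\vc y=\ell\,\frac{\vc u-\vc u'}{\|\vc u-\vc u'\|},\label{term}
\end{equation}
with $\vc y=\vc0$ if the outcome is empty or $\vc u=\vc u'$.
We can sample from $\sP$ without knowing $\vc x_*$.
The key fact is that a bounded change of measure steers the mean of $\vc y$ toward $\vc c_*$.

\begin{lemma}\label{tilt}
There is a distribution $\sQ$ on the same outcomes with relative entropy $\KL(\sQ\|\sP)\le8$ and
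\begin{equation*}
\E_\sQ\,\vc y=\frac{\sqrt\lambda}{2W}\,\vc c_*,\qquad\E_\sQ\|\vc y\|^2\le16 .
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Since the budgets are $1$, we can write $\sqrt\lambda\,\vc c_*=\vc V^T\vc x_*=\sum_jz_j\vc u_j$ with $\vc u_j\in T_j$, $z_j\ge0$, and $\sum_jz_j^2=1$.
Let $r_j$ be the largest norm in $T_j$.
For $k\ge0$, put
\begin{gather*}
\epsilon_{jk}=2^{1-k}r_j,\qquad B_{jk}=B(\vc u_j,\epsilon_{jk})\subseteq T_j,\\
H_{jk}=1-\ln\mu_j(B_{jk})\ge1 .
\end{gather*}
Let $\vc m_{jk}$ be the mean of $\mu_j$ conditioned on $B_{jk}$.
We have $B_{j0}=T_j$, so $\vc m_{j0}=\vc0$ by symmetry.
Also $\vc m_{jk}=\vc u_j$ for large $k$.
Hence
\begin{equation}
\vc u_j=\sum_{k\ge1}(\vc m_{jk}-\vc m_{j,k-1}).\label{telescope}
\end{equation}
On $[\epsilon_{jk}/2,\epsilon_{jk}]$, the integrand of $\gamma_j$ at $\vc u_j$ is at least $\sqrt{H_{jk}}$.
Thus $\sum_{k\ge1}\epsilon_{jk}\sqrt{H_{jk}}\le2\gamma_j$.
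For $k\ge1$, define $a_{jk}=z_j\epsilon_{jk}/(2W\sqrt{H_{jk}})$.
Then
\begin{equation}
\sum_{k}a_{jk}H_{jk}\le z_j\sqrt{\pi_j},\qquad\sum_{j,k}a_{jk}H_{jk}\le1,\label{rates}
\end{equation}
where the second bound follows from the first by Cauchy--Schwarz.

Under $\sQ$, choose $(j,k)$ with probability $a_{jk}$, and give the remaining probability to the empty outcome.
Given $(j,k)$, draw $\vc u$ from $\mu_j$ conditioned on $B_{jk}$ and, independently, $\vc u'$ from $\mu_j$ conditioned on $B_{j,k-1}$.
Obtain $\ell$ by unbiased random rounding of
\begin{equation*}
\sqrt{H_{jk}}\,\|\vc u-\vc u'\|/\epsilon_{jk}\le3\sqrt{H_{jk}}
\end{equation*}
to a neighboring integer.
The index $k$ is not part of the outcome.

Given $(j,k)$, the mean of $\vc y$ is $(\vc m_{jk}-\vc m_{j,k-1})\sqrt{H_{jk}}/\epsilon_{jk}$.
So (\ref{telescope}) gives the claimed mean.
Moreover $\ell\le4\sqrt{H_{jk}}$, so (\ref{rates}) gives the claimed second moment.

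For the relative entropy we use the chain rule, revealing first the group $j$ or the empty outcome.
Let $b_j=\sum_ka_{jk}\le z_j\sqrt{\pi_j}$.
The first stage contributes at most
\begin{equation*}
\ln2+\sum_jb_j\ln\frac{b_j}{\pi_j}\le\ln2+\sum_j\frac{b_j^2}{\pi_j}\le\ln2+1 .
\end{equation*}
Given $(j,k)$, the likelihood ratio of $(\vc u,\vc u',\ell)$ with respect to $\sP(\cdot\,|\,j)$ is at most
\begin{equation*}
\frac{2^{\ell+1}}{\mu_j(B_{jk})\,\mu_j(B_{j,k-1})}\le2^{5H_{jk}}e^{2H_{jk}}\le e^{6H_{jk}} .
\end{equation*}
By convexity of relative entropy, the second stage contributes at most $6\sum_{j,k}a_{jk}H_{jk}\le6$.
\end{IEEEproof}

\subsection{The algorithm and its complexity}
{\it Algorithmic Steps:}
Fix an integer $t\ge1$.
Split the groups as in Section \ref{split} and compute the measures $\mu_j$.
Form three lists of vectors:
\begin{enumerate}
\item $6D$ independent uniform unit vectors;
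\item all differences $\vc u-\vc u'$ with $\vc u,\vc u'$ in a common $T_j$;
\item $\lceil12e^{16t}\rceil$ independent sums $\vc s=\vc y_1+\dots+\vc y_t$, whose terms (\ref{term}) are drawn independently from $\sP$.
\end{enumerate}
Normalize the nonzero vectors, solve the rank-$1$ problem for each, and return the best solution.

Consider the first list.
By Jensen's inequality, $\E f(\vc g)\ge\sum_jw(T_j)^2\ge W^2/C_0^2$.
Since $f$ is homogeneous of degree two, a uniform unit vector has $\E f(\vc c)=\E f(\vc g)/D$.
Also $f\le\lambda$ on the sphere, and $\E f(\vc c)\ge\lambda/D$ by (\ref{cos}).
So $f(\vc c)$ is at least half of its mean with probability at least $1/(2D)$.
Except with probability $e^{-3}$, the first list contains a vector with
\begin{equation}
f(\vc c)\ge W^2/(2C_0^2D).\label{first}
\end{equation}

\begin{lemma}\label{hit}
Let $\kappa=\min\{1,t\lambda/W^2\}$.
Except with probability $e^{-3}$, the second or third list yields a unit vector with $(\vc c^T\vc c_*)^2\ge\kappa/1040$.
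\end{lemma}
\begin{IEEEproof}
We may assume that every unit vector from the second list has $(\vc c^T\vc c_*)^2\le\kappa/1024$.
Then every outcome satisfies $(\vc y^T\vc c_*)^2\le\kappa\|\vc y\|^2/1024$.

Suppose first that the $t$ terms are drawn from $\sQ$, and put $\rho=t\sqrt\lambda/(2W)$.
By Lemma \ref{tilt}, $\E\,\vc s=\rho\,\vc c_*$ and
\begin{equation*}
\mathrm{Var}(\vc s^T\vc c_*)\le\frac{t\kappa}{64}\le\frac{\rho^2}{16},\qquad\E\|\vc s\|^2\le\rho^2+16t .
\end{equation*}
Let $\mathcal E$ be the event that $\vc s^T\vc c_*\ge\rho/2$ and $\|\vc s\|^2\le4(\rho^2+16t)$.
The inequalities of Chebyshev and Markov give $\sQ^t(\mathcal E)\ge1/2$.
On $\mathcal E$,
\begin{equation*}
\frac{(\vc s^T\vc c_*)^2}{\|\vc s\|^2}\ge\frac1{16\,(1+64W^2/(t\lambda))}\ge\frac\kappa{1040}.
\end{equation*}
By the data processing inequality,
\begin{equation*}
8t\ge\KL(\sQ^t\|\sP^t)\ge\sQ^t(\mathcal E)\ln\frac1{\sP^t(\mathcal E)}-\ln2 .
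\end{equation*}
Hence $\sP^t(\mathcal E)\ge e^{-16t}/4$, and the third list misses $\mathcal E$ with probability at most $e^{-3}$.
\end{IEEEproof}

By (\ref{cos}), the vector of Lemma \ref{hit} has $f(\vc c)\ge\lambda\kappa/1040$.
If $\kappa<1$, the geometric mean of this bound and (\ref{first}) is $\lambda\sqrt{t/D}/(C_0\sqrt{2080})$, which does not involve $W$.
With probability at least $(1-2e^{-3})/5$, both bounds hold and $\lambda\ge\OPT/6$.
The value returned is then at least
\begin{equation}
\frac{\OPT}{\alpha_0}\,\min\big\{1,\sqrt{t/D}\big\}\label{final}
\end{equation}
for an absolute constant $\alpha_0$.
A constant number of independent runs raises the success probability to $2/3$.

{\it Computational Complexity:}
The lists contain $\bigO(N^2+e^{16t})$ vectors, and each is handled in time polynomial in $N$ and $t$.
For $\alpha\ge\alpha_0$, take $t=\lceil\alpha_0^2D/\alpha^2\rceil$ in (\ref{final}).
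For $2\le\alpha<\alpha_0$, use Section \ref{uniform}.
This proves Proposition \ref{upper}.
The choice $t=\lceil\ln(2N)\rceil$ gives ratio $\bigO(1+\sqrt{D/\log N})$ in polynomial time.

\section{Lower Bounds on the Exponent}
The randomized ETH states that, for some $\epsilon_0>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $\bigO(2^{\epsilon_0n})$.
By the sparsification lemma \cite{ipz} and the linear-size reductions of \cite{gjs}, the same then holds, with another constant, for 3-colorability of $n$-vertex graphs of maximum degree $4$.

\begin{proposition}\label{lower}
Assume the randomized ETH.
Let $\alpha=\alpha(D)\ge2$ be an integer-valued nondecreasing function, computable in time $\poly(D)$, with $\alpha(D)=\bigO(D^{1/2-\eta})$ for some $\eta>0$.
Then problem (\ref{problem}) with arbitrary groups has no randomized algorithm with ratio $\alpha$ and complexity
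\begin{equation*}
\exp\left(o\left(\frac D{\alpha^2\ln^2\alpha}\right)\right)\poly(N),
\end{equation*}
even if all budgets equal $1$.\hfill$\Box$
\end{proposition}

We encode a coloring by a long tuple of low-degree polynomials.
A group will be a hyperplane, and its rows will be the possible restrictions of the tuple to that hyperplane.
Running a polynomial encoding in parallel on many coordinates follows \cite{glrsw}.
The near-transitivity of agreement between hyperplanes is the idea of Raz and Safra \cite{rs}, and hardness from few variables over very large alphabets appears in \cite{dm}.
Our task is to obtain a {\it spectral} gap of order $q/\log q$ from only $q^2$ groups, because the number of groups determines the rank.

Fix a small constant $\beta>0$ and a graph of maximum degree $4$ with $n$ vertices, where $n$ is large.
Let $q\le\poly(n)$ be an odd prime, and put
\begin{equation*}
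h=\lceil C_1\beta^{-1}\ln q\rceil,\qquad d=55h,
\end{equation*}
where $C_1$ is a large absolute constant.
We will choose $q$ so that $d<q$.
Polynomials are over $\F_q$, and identities between them are formal.

\subsection{Encoding a coloring}
Write points of $\F_q^{11}$ as $\zeta=(\xi,y,y')$ with $\xi\in\F_q^9$.
Let $\bar\xi$ be $\xi$ with its first two coordinates exchanged, and let $\bar\zeta=(\bar\xi,y',y)$.

\begin{lemma}\label{encode}
With probability $1-o(1)$ we can construct, in polynomial time, a system of identities for a tuple $\vc F$ of $J=\bigO(n/h^{11})$ unknown polynomials in $\zeta$ of degree at most $d$.
The system is solvable if and only if the graph is 3-colorable.
Each identity has one of the forms
\begin{align}
\Phi(\zeta,\vc F(\zeta))&=0,\label{typeone}\\
F_{i'}(\zeta)&=F_i(\bar\zeta+\delta),\qquad\delta\in\F_q^{11}.\label{typetwo}
\end{align}
Here $\Phi$ is a polynomial, and the left side of (\ref{typeone}) has degree at most $5d$ for every such tuple $\vc F$.
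\end{lemma}
\begin{IEEEproof}
Let $\Gamma=\{0,\dots,h-1\}^{11}$ and $b=h^{11}$.
Orient the edges, and give each vertex $v$ an independent uniform position $p(v)\in\Gamma$.
The number of edges from one given position to another has mean at most $2n/b^2$.
Its variance is at most $14n/b^2$, because an edge meets at most six others.
By Chebyshev's inequality, except with probability $\bigO(b^4/n)=o(1)$, every ordered pair of positions has at most $3n/b^2$ edges and every position has at most $2n/b$ vertices.

Using at most $2n/b$ unknowns, assign an unknown $X_v$ to each vertex, so that vertices at the same position get different unknowns.
The {\it shift} of an edge $e=(u,v)$ is $p(v)-\overline{p(u)}$.
There are at most $2^{11}b$ shifts.
For each shift $\delta$, create $\lfloor3n/b^2\rfloor$ pairs of unknowns $(E,E')$ and impose $E'(\zeta)=E(\bar\zeta+\delta)$.
Assign to each edge a pair $(E_e,E'_e)$ of its shift, so that edges with the same ordered pair of positions get different pairs.
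Edges that share a pair then have different head positions.

We require the following conditions on the values of the unknowns, for each vertex $v$ and each edge $e=(u,v)$:
\begin{align*}
\text{at }p(v):&\quad X_v(X_v-1)(X_v-2)=0,\\
\text{at }p(v):&\quad E_e-X_v=0,\\
\text{at }p(u):&\quad\big((X_u-E'_e)^2-1\big)\big((X_u-E'_e)^2-4\big)=0 .
\end{align*}
Since $E'_e(p(u))=E_e(p(v))$, they force the values $X_v(p(v))$ to be a proper 3-coloring.

Each position $p$ has at most $10n/b$ conditions.
Number them $\psi_{p,1},\psi_{p,2},\dots$, padding with zeros.
Let $\chi_p$ be the Lagrange polynomial of $p$ on $\Gamma$, which has degree at most $11h$, and let $Z(s)=\prod_{i=0}^{h-1}(s-i)$.
For each $r\le10n/b$, introduce eleven more unknowns $U_{r,k}$ and impose the usual vanishing certificate (cf.\ \cite{bss})
\begin{equation}
\sum_{p\in\Gamma}\chi_p(\zeta)\,\psi_{p,r}(\vc F(\zeta))=\sum_{k=1}^{11}Z(\zeta_k)\,U_{r,k}(\zeta).\label{cert}
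\end{equation}
Both sides have degree at most $11h+4d\le5d$, and there are $\bigO(n/b)$ unknowns in total.

Evaluating (\ref{cert}) on $\Gamma$ gives all the conditions, so a solution gives a coloring.
Conversely, given a coloring, interpolate the polynomials $X$ and $E$ on $\Gamma$ with degree at most $11h$, and define each $E'$ by its identity.
The left side of (\ref{cert}) then has degree at most $55h=d$ and vanishes on $\Gamma$.
Division by $Z(\zeta_1),\dots,Z(\zeta_{11})$ leaves remainder zero and gives quotients $U_{r,k}$ of degree at most $d$.
\end{IEEEproof}

\subsection{Hyperplanes and labels}
For $a\in\F_q^2$, let $\varphi(a)\in\F_q^9$ list the monomials in $a_1,a_2$ of degrees $1$, $2$, and $3$, starting with $a_1,a_2$.
Define
\begin{equation*}
\Pi_a=\{(\xi,y,y'):y=\varphi(a)^T\xi\}.
\end{equation*}
Given four distinct points of $\F_q^2$, some product of three affine functions vanishes at any prescribed three of them and not at the fourth.
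Hence any four of the vectors $\varphi(a)$ are affinely independent.

Consider an identity (\ref{typetwo}) with $\delta=(\delta_\xi,\delta_y,\delta_{y'})$, and put
\begin{equation*}
\Psi_a(\xi)=\big(\xi,\ \varphi(a)^T\xi,\ \varphi(a)^T(\bar\xi+\delta_\xi)-\delta_y\big).
\end{equation*}
If $\zeta=\Psi_a(\xi)$, then both $\zeta$ and $\bar\zeta+\delta$ lie in $\Pi_a$.

A {\it label} for $a$ is a $J$-tuple $\vc L$ of polynomials of degree at most $d$ on $\Pi_a$ that satisfies every identity (\ref{typeone}) on $\Pi_a$, and every identity (\ref{typetwo}) after the corresponding substitution $\zeta=\Psi_a(\xi)$.
The restrictions of a solution are labels.
Since $\Pi_a$ has dimension $10$, the number of tuples to be examined is at most
\begin{equation}
q^{J(d+1)^{10}}=\exp\big(\bigO(n\ln q/h)\big)\le e^{\beta n/2},\label{count}
\end{equation}
by the choice of $C_1$.

Select at most one label $\vc L_a$ for each $a$.
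In the {\it agreement graph} of the selection, two labeled points $a\ne a'$ are adjacent if their labels coincide on $\Pi_a\cap\Pi_{a'}$.

\begin{lemma}\label{agree}
In every agreement graph, two distinct nonadjacent vertices have at most $d$ common neighbors.
If the input graph is not 3-colorable, then every clique of an agreement graph has at most $3dq$ vertices.
\end{lemma}
\begin{IEEEproof}
Let $a,a'$ be nonadjacent.
Some component of $\vc L_a-\vc L_{a'}$ is a nonzero polynomial of degree at most $d$ on $\Pi_a\cap\Pi_{a'}$.
Each common neighbor cuts out a hyperplane of this space on which the polynomial vanishes.
These hyperplanes are distinct by affine independence, so there are at most $d$ of them.

Now let $a^{(1)},\dots,a^{(s)}$ be a clique with $s>3dq$.
We first extend its labels to a single tuple $\vc F$ of degree at most $d$.
Suppose that $\vc F$ restricts correctly to the first $k-1$ hyperplanes, and put
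\begin{equation*}
\Lambda(\zeta)=\prod_{i<k}\big(y-\varphi(a^{(i)})^T\xi\big).
\end{equation*}
On the $k$th hyperplane, the factors of $\Lambda$ are pairwise nonproportional nonzero linear forms, and $\vc L_{a^{(k)}}-\vc F$ vanishes on the zero set of each.
So on that hyperplane it equals $\Lambda\cdot\vc R(\xi,y')$, where each component of $\vc R$ is zero or has degree at most $d-k+1$.
Adding $\Lambda\vc R$ to $\vc F$ completes the induction step.

The left side of each identity (\ref{typeone}) has degree at most $5d$ and vanishes on $s>5d$ hyperplanes.
It is therefore zero.

For an identity (\ref{typetwo}), suppose that $\Delta(\zeta)=F_{i'}(\zeta)-F_i(\bar\zeta+\delta)$ is nonzero.
Expand $\Delta$ into homogeneous parts in the two variables $(y,\,y'+\delta_y)$, and let $\Delta_k$ be the nonzero part of least degree $k$.
View $\Delta(\Psi_a(\xi))$ as a polynomial in $a$ and $\xi$.
Its part of degree $k$ in $a$ is obtained from $\Delta_k$ by substituting
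\begin{equation*}
a_1\xi_1+a_2\xi_2\quad\text{and}\quad a_1(\xi_2+\delta_1)+a_2(\xi_1+\delta_2)
\end{equation*}
for the two variables.
This substitution is invertible over $\F_q(\xi)$, since its determinant is $\xi_1(\xi_1+\delta_2)-\xi_2(\xi_2+\delta_1)\ne0$.
So $\Delta(\Psi_a(\xi))$ is nonzero, and the coefficient of some monomial in $\xi$ is a nonzero polynomial in $a$ of degree at most $3d$.
By the Schwartz--Zippel lemma it has at most $3dq$ zeros in $\F_q^2$.
But it vanishes on the whole clique, a contradiction.

Thus $\vc F$ solves the system, and the graph is 3-colorable.
\end{IEEEproof}

\subsection{From cliques to eigenvalues}
Spectral bounds for graphs like these appear in \cite{ntt}.
We need one in which the clique number enters additively.

\begin{lemma}\label{spectral}
Suppose that a graph has at most $m$ vertices, that its cliques have at most $\omega$ vertices, and that distinct nonadjacent vertices have at most $d\ge1$ common neighbors.
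Then its largest adjacency eigenvalue $\theta$ satisfies
\begin{equation*}
\theta^2\le8d(d+1)m+4dm+4\omega^2 .
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $\vc x\ge0$ be a unit eigenvector for $\theta$.
For a vertex $w$ with neighborhood $\mathcal N(w)$, let $s_w=\sum_{u\in\mathcal N(w)}x_u$, so that $\theta^2=\sum_ws_w^2$.
Let $e_w$ be the sum of $x_ux_v$ over ordered nonadjacent pairs in $\mathcal N(w)$, including pairs with $u=v$.
Then
\begin{equation*}
\sum_we_w\le m+d\Big(\sum_ux_u\Big)^2\le(d+1)m .
\end{equation*}
Call $w$ {\it good} if $e_w<s_w^2/(8d)$.
The other vertices contribute at most $8d(d+1)m$ to $\theta^2$.

For a good $w$, consider the probability measure $\nu(u)=x_u/s_w$ on $\mathcal N(w)$.
Let $S_w$ consist of those $u\in\mathcal N(w)$ whose non-neighbors, including $u$, have mass at most $1/4$.
By Markov's inequality, $\nu(S_w)\ge1/2$.
The common neighbors of two vertices of $S_w$ have mass at least $1/2$.
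If the two were nonadjacent, this mass would sit on at most $d$ vertices, and so $e_w/s_w^2\ge\sum_u\nu(u)^2\ge1/(4d)$.
As $w$ is good, this is impossible.
Hence $S_w\cup\{w\}$ lies in a maximal clique $M(w)$, and $s_w\le2\sum_{u\in M(w)}x_u$.

Let $n_M$ be the number of good $w$ with $M(w)=M$.
Then $n_M\le\omega$ and $\sum_Mn_M\le m$.
Two distinct maximal cliques share at most $d$ vertices, because their union contains a nonadjacent pair.
So the Gram matrix of the vectors $\sqrt{n_M}\,\vc1_M$ has diagonal entries at most $\omega^2$ and off-diagonal entries in $[0,d\sqrt{n_Mn_{M'}}]$.
Its norm is at most $\omega^2+dm$.
The good vertices therefore contribute at most
$4\sum_Mn_M(\vc1_M^T\vc x)^2\le4(\omega^2+dm)$.
\end{IEEEproof}

\subsection{The matrix}
Define $\vc V_0$ with one column for each pair $(\zeta,\vc t)\in\F_q^{11}\times\F_q^J$ and one row for each pair $(a,\vc L)$, where $\vc L$ is a label for $a$.
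The row equals $q^{-5}$ in the columns $(\zeta,\vc L(\zeta))$ with $\zeta\in\Pi_a$, and is zero elsewhere.
Rows with the same $a$ form a group with budget $1$.
By (\ref{count}), $\vc V_0$ has at most $e^{\beta n}$ rows and at most $e^{\beta n}$ columns.

The rows have unit norm, and two distinct hyperplanes share $q^9$ points.
So rows of different groups have inner product $1/q$ if their labels agree.
Otherwise the inner product lies in $[0,d/q^2]$, by the Schwartz--Zippel lemma.

If the graph is 3-colorable, the restrictions of a solution give value $1+(q^2-1)/q\ge q$.
If it is not, Lemmas \ref{agree} and \ref{spectral} give $\theta^2\le56d^2q^2$, and so $\theta\le8dq$, for every agreement graph.
The Gram matrix of any feasible set of rows is nonnegative, so its norm is at most
\begin{equation*}
1+\theta/q+q^2\cdot d/q^2\le10d .
\end{equation*}

It remains to reduce the rank.
Take any $D$ with $\beta nq^2\le D\le\poly(n)$.
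Put $\vc V=\vc V_0\vc G$, where $\vc G$ has $D$ columns and independent centered Gaussian entries of variance $1/D$.
We use the fact \cite{ds} that a $k\times D$ standard Gaussian matrix $\vc Z$ satisfies
\begin{equation}
\Pr\big[\|\vc Z\|>\sqrt k+\sqrt D+s\big]\le e^{-s^2/2}.\label{gauss}
\end{equation}
A feasible set of rows spans at most $q^2\le D$ dimensions.
By (\ref{gauss}), the restriction of $\vc G^T$ to this span has norm at most $4$, except with probability $e^{-2D}$.
There are at most $e^{\beta nq^2}\le e^D$ feasible sets, so with probability $1-o(1)$ no value grows by more than a factor $16$.
The value of a fixed vector is multiplied by a $\chi^2_D/D$ variable, which is at least $1/2$ with probability $1-o(1)$.
Round the entries of $\vc V$ to multiples of $D^{-2}$, and add zero rows if $N<D$.
With probability $1-o(1)$,
\begin{equation}
\begin{aligned}
\OPT&\ge q/3&&\text{if the graph is 3-colorable},\\
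\OPT&\le161d&&\text{otherwise}.
\end{aligned}\label{gap}
\end{equation}
The construction takes time $e^{\bigO(\beta n)}$ and has $N\le e^{\beta n}$.

We now finish the proof of Proposition \ref{lower}.
Since $d=\bigO(\beta^{-1}\ln q)$, there is a constant $C_\beta\ge3$ such that $q>483d\alpha$ whenever $\alpha\ge2$ and
\begin{equation}
C_\beta\,\alpha\ln\alpha\le q\le2C_\beta\,\alpha\ln\alpha.\label{prime}
\end{equation}
Put $t(D)=D/(\alpha(D)\ln\alpha(D))^2$.
Given $n$, let $D$ be the least integer with $t(D)\ge4C_\beta^2\beta n$.
The growth bound on $\alpha$ gives $D\le\poly(n)$.
Monotonicity of $\alpha$ gives $t(D)\le2t(D-1)=\bigO(n)$.
Choose a prime $q$ satisfying (\ref{prime}) for $\alpha=\alpha(D)$.
Then $d<q$ and $\beta nq^2\le D$, as required.

By (\ref{gap}), an algorithm with ratio $\alpha$ decides 3-colorability, with bounded error after a constant number of repetitions.
If its complexity were $\exp(o(t(D)))\,\poly(N)$, the total time would be $\exp(o(n)+\bigO(\beta n))$, where the constant in $\bigO(\cdot)$ does not depend on $\beta$.
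For small enough $\beta$, this contradicts the randomized ETH.
This proves Proposition \ref{lower}.

\subsection{A single budget}
The reduction above needs many groups, and its $N$ may be exponential in $t(D)$.
For ordinary sparse PCA with $N=\poly(D)$ we give a weaker form of evidence, through a low-degree calculation of the kind made in \cite{dkwb}.

Let $N=D^3$, $K=D$, $\alpha\ge2$, and $\tau^2=33\,\alpha\ln D$.
Under $\mathcal H_0$, the matrix $\vc V$ is standard Gaussian.
Under $\mathcal H_1$, we add to it an independent signal $\tau\vc s\vc c^T$.
Here $\vc c$ is uniform on $\{\pm D^{-1/2}\}^D$, and each entry of $\vc s$ is independently $+1$ or $-1$ with probability $D^{-2}$ each, and zero otherwise.

\begin{proposition}\label{lowdeg}
With probability $1-o(1)$ as $D\to\infty$, we have $\OPT\le16D\ln D$ under $\mathcal H_0$ and $\OPT>16\alpha D\ln D$ under $\mathcal H_1$.
Yet, for $D\ge4$, every polynomial $F$ in the entries of $\vc V$ of degree at most $D/(33\,\alpha\ln D)^2$ satisfies
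\begin{equation*}
|\E_1F-\E_0F|\le2\sqrt{\mathrm{Var}_0(F)/D}.
\end{equation*}
\end{proposition}
\begin{IEEEproof}
For $\mathcal H_0$, apply (\ref{gauss}) with $s^2=8D\ln D$ to each of the at most $D^{3D}$ index-sets of size $D$.
Under $\mathcal H_1$, with probability $1-o(1)$, the vector $\vc s$ has at least $D$ nonzero entries.
For the first $D$ of them, $\sum_i(\vc v_i^T\vc c)^2\ge D\tau^2/2$ with probability $1-o(1)$, by Chebyshev's inequality.

In a Gaussian additive model with signal $\vc X$, the projection of the likelihood ratio onto polynomials of degree at most $\ell$ has squared norm $\sum_{k\le\ell}\E\langle\vc X,\vc X'\rangle^k/k!$, where $\vc X'$ is an independent copy of $\vc X$ \cite{kwb}.
Here $\langle\vc X,\vc X'\rangle=\tau^2(\vc s^T\vc s')(\vc c^T\vc c')$, and the odd terms vanish.
Let $Y$ be the size of the common support of $\vc s$ and $\vc s'$.
Comparing sums of random signs with Gaussians gives
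\begin{align*}
\E(\vc c^T\vc c')^{2k}&\le(2k-1)!!\,D^{-k},\\
\E(\vc s^T\vc s')^{2k}&\le(2k-1)!!\;\E Y^k .
\end{align*}
The variable $Y$ is binomial with mean $4/D\le1$.
Expanding over the at most $k^k$ partitions of a $k$-element set gives $\E Y^k\le(4/D)k^k$ for $k\ge1$.
Since $((2k-1)!!)^2\le(2k)!$, the term of degree $2k$ is at most $(4/D)(k\tau^4/D)^k$.
For $2k\le D/\tau^4$, this is at most $(4/D)2^{-k}$.
The terms of positive degree thus sum to at most $4/D$, and Cauchy--Schwarz completes the proof.
\end{IEEEproof}

An algorithm with ratio $\alpha$ distinguishes the two hypotheses, while polynomials of degree nearly $D/\alpha^2$ do not separate them.
Degree is commonly used as a proxy for the logarithm of the running time \cite{kwb}.
That interpretation is a heuristic, and Proposition \ref{lowdeg} makes no claim about general algorithms.

\section{Conclusions}
We showed that an auxiliary vector drawn from the data approximates the sparse principal component of any positive semidefinite matrix of rank $D$ within a factor $\alpha\ge2$ in randomized time $\exp(\bigO(D/\alpha^2))\,\poly(N)$.
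With group budgets, and under the randomized ETH, this exponent is optimal up to a factor $\bigO(\log^2\alpha)$ for the ratios of Proposition \ref{lower}, which range from constants to $D^{1/2-\eta}$.
Removing that factor, and proving a worst-case lower bound of the same strength for a single budget, remain open.

\end{document}
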